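\documentclass{article}
\usepackage[in]{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\gS}{\mathcal S}
\newcommand{\gA}{\mathcal A}
\newcommand{\gB}{\mathcal B}
\newcommand{\gD}{\mathcal D}
\newcommand{\gF}{\mathcal F}
\newcommand{\gM}{\mathcal M}
\newcommand{\gQ}{\mathcal Q}
\newcommand{\E}{\mathbb E}
\newcommand{\sP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\piE}{\pi^{\mathrm E}}
\newcommand{\DE}{\Delta^{\mathrm E}}
\newcommand{\hP}{\widehat P}
\newcommand{\hE}{\widehat{\mathbb E}_0}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\erfe}{\varepsilon_{\mathrm{RFE}}}
\newcommand{\eest}{\varepsilon_{\mathrm{EST}}}
\newcommand{\eapp}{\varepsilon_{\mathrm{APP}}}
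\allowdisplaybreaks

\title{Minimax Optimal Adversarial Imitation Learning\\ with Unknown State Abstractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cloned policy that makes $\kappa$ mistakes per expert trajectory can lose $H\kappa$ in value, where $H$ is the horizon. Reward-free interaction is known to save a factor $\sqrt H$ when the learner is given a small state abstraction. This paper studies abstractions that must be learned, and shows that interaction saves the whole factor $H$ on the cost of learning them. We give an adversarial imitation algorithm, Anchor-AIL, that repairs any deterministic Markov policy. It applies to unknown dynamics with pushforward coverability $K$, which include block MDPs with $K$ latent states and MDPs of rank $K$. From $m$ demonstrations it attains an expected gap of $O(\kappa+KH^2/m)$ for all bounded rewards at once, plus a term of order $\widetilde O(1/n)$ in the number of interactions. It needs no expert queries, recoverability assumption or reward class. For an expert in a finite class with $L=\log|\Pi|\ge K$, the minimax expert sample complexity is $\Theta((L+H\sqrt{KL})/\varepsilon)$, against $\Theta(HL/\varepsilon)$ without interaction. We also show that bisimulation does not support such a result. With just two candidate bisimulations, polynomially many interactions improve on cloning by at most a logarithmic factor.
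\end{abstract}

\section{Introduction}

Imitation learning (IL) builds a policy from expert demonstrations when no reward is available. Its simplest method, behavioral cloning (BC), fits a classifier from states to actions. One wrong action can spoil the rest of an episode, so a classifier that makes $\kappa$ mistakes per expert trajectory can have an imitation gap of $H\kappa$ over $H$ steps \citep{ross2010}. Adversarial imitation learning (AIL) also interacts with the environment and matches the expert's state-action distribution \citep{syed2007,ho2016}. Interactions are usually much cheaper than demonstrations. It is therefore important to know how much of this compounding they can remove.

In tabular problems with a deterministic expert, BC needs order $H^2|\gS|/\varepsilon$ demonstrations to reach a gap $\varepsilon$. Knowing the transitions lowers this to $H^{3/2}|\gS|/\varepsilon$ \citep{rajaraman2020}. The MB-TAIL algorithm of \citet{xu2023} reaches the same rate with unknown transitions by means of reward-free exploration (RFE). Given a suitable abstraction with $K$ abstract states, it also replaces $|\gS|$ by $K$.

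With rich observations, however, finding the abstraction is most of the work. Suppose that it belongs to a class $\Psi$, and that $\ell=\log|\Psi|$ is far larger than $K$ and $H$. BC then pays $H\ell/\varepsilon$ demonstrations \citep{foster2024}, and AIL with a general reward class pays $H^2\ell/\varepsilon^2$ \citep{xu2024,li2025}. Nor can one recover the abstraction from interactions and then run MB-TAIL. Two states may have identical dynamics and still call for different actions, so some classification errors survive any amount of exploration. We ask whether these errors must compound.

\begin{table}[htbp]
\centering
\caption{Imitation with $K$ abstract states and $A$ actions, omitting logarithmic factors. In the first row the abstraction is given. In the others it is an unknown block abstraction from a class of size $e^\ell$. Here $\mathcal R$ is a class containing the reward. The lower bound on interactions applies to learners that use fewer than a small constant times $H\ell/\varepsilon$ demonstrations.}
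\label{tab:summary}
\begin{tabular}{@{}lcc@{}}
\toprule
& Expert sample complexity & Interaction complexity\\ \midrule
MB-TAIL \citep{xu2023} & $KH^{3/2}/\varepsilon$ & $H^3K^2A/\varepsilon^2$\\ \midrule
BC \citep{foster2024} & $(H\ell+KH^2)/\varepsilon$ & $0$\\
General AIL \citep{xu2024,li2025} & $H^2\log|\mathcal R|/\varepsilon^2$ & $\mathrm{poly}/\varepsilon^2$\\
Anchor-AIL (Theorem~\ref{thm:class}) & $(\ell+H\sqrt{K\ell}+KH^{3/2})/\varepsilon$ & $H^5KA(KA+\ell)/\varepsilon$\\
Lower bound (Theorem~\ref{thm:lower}) & $(\ell+H\sqrt{K\ell}+KH^{3/2})/\varepsilon$ & $H\ell/\varepsilon$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Contribution.} Our main result (Theorem~\ref{thm:main}) reduces imitation to classification with a constant, rather than $H$, in front of the classification error. Anchor-AIL takes any deterministic Markov base policy, $m$ further demonstrations and $O(n)$ reward-free episodes. Its expected gap is
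\[
O\big(\kappa+H\sqrt{K\kappa/m}\big)+\widetilde O(\mathrm{poly}/n).
\]
The expert and the reward are arbitrary. The complexity of the dynamics model and of the discriminators enters only the last term, so it is paid for by interactions.

Applied to a cloned policy, this gives the rates in Table~\ref{tab:summary}. An unknown abstraction costs no extra demonstrations, in order, while $\ell\le KH$. Once $\ell\ge KH^2$, it costs $\ell/\varepsilon$, as in a one-step classification problem. For two actions, our upper and lower bounds on demonstrations agree up to absolute constants. The interaction complexity is optimal in $\ell$ and $\varepsilon$ up to logarithms.

Finally, we show that the bisimulation assumption of \citet{xu2023} is too weak when the abstraction is unknown. One bit of uncertainty about it brings back the quadratic dependence on $H$ (Theorem~\ref{thm:bisim}).

\section{Related Work}

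The closest works are \citet{rajaraman2020} and \citet{xu2023}. We take from them the idea of simulating the part of the expert that BC has learned and estimating only the rest from held-out demonstrations. \citet{rajaraman2021} proved that their exponent $3/2$ is necessary in the tabular case. \citet{swamy2022} extended the estimator to parametric policies. They use unlimited simulation, an oracle for the region where BC is reliable, and a discriminator class containing the reward. In their bounds the horizon multiplies the complexity of these classes.

For finite policy classes, \citet{foster2024} showed that BC has gap $O(H\log|\Pi|/m)$ and that expert queries do not help in the worst case. Expert queries give a bound linear in the classification error if the expert can recover from mistakes \citep{ross2011}, and they also weaken the representation requirements \citep{viano2026}. Our environments may contain irreversible failures, and the expert is never queried.

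Representation learning for IL was analyzed by \citet{arora2020} with many experts and by \citet{nachum2021} with exploratory offline data. The bounds of \citet{nachum2021} are quadratic in the horizon and decay as $m^{-1/2}$, and they leave a better horizon dependence open. They also observe that a bisimulation fitted only on the data distribution can fail. In Theorem~\ref{thm:bisim}, both candidate abstractions preserve the transitions exactly at every state.

We use several existing tools. Our structural parameter is pushforward coverability; see \citet{amortila2024}. Fitting a model only on a class of test functions follows \citet{ayoub2020} and \citet{modi2024}. Propagating uncertainty by a Bellman recursion is standard in RFE \citep{kaufmann2021}, and our potential argument adapts that of \citet{xie2023}. Adding a cloning penalty to an adversarial objective has been used in practice \citep{jena2020}.

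\section{Background}

\textbf{Episodic Markov Decision Process.} The state space $\gS$ is finite, but its size never enters our bounds. The action space $\gA$ has $A$ elements, the horizon is $H\ge2$, and the initial distribution is $\rho$. A \emph{kernel} is a sequence $M=(M_1,\dots,M_{H-1})$ of transition matrices, and $M_hf(s,a)=\sum_{s'}M_h(s'|s,a)f(s')$. The true kernel is $P$. Policies may be randomized and history-dependent unless we say otherwise. We write $d_h^\pi$ for the law of $(s_h,a_h)$ under $\pi$, and $d_h^\pi(s)$ for its state marginal.

\begin{defn}
The \emph{envelope} of a kernel $M$ is $\overline M_h(s')=\max_{s,a}M_h(s'|s,a)$. Its \emph{effective size}, or pushforward coverability, is $\max_h\sum_{s'}\overline M_h(s')$.
\end{defn}

The effective size is at most the largest rank of the matrices $M_h$ (Appendix~\ref{app:examples}).

\textbf{Imitation Learning.} The learner receives a set $\gD$ of $m$ independent trajectories of an expert $\piE$. It may also run episodes of its own, but it never sees rewards. Let $V_r^\pi$ be the value of $\pi$ for rewards $r_h:\gS\times\gA\to[0,1]$. We measure the gap against all rewards simultaneously:
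\[
\Gap(\pi)=\max_r\big(V_r^{\piE}-V_r^{\pi}\big)=\frac12\sum_{h=1}^H\|d_h^{\piE}-d_h^\pi\|_1 .
\]

Fix a deterministic Markov \emph{base policy} $\pi^0$, chosen independently of $\gD$. A trajectory \emph{deviates} at step $h$ if $a_h\ne\pi_h^0(s_h)$. Let $T$ be the first such step, with $T=\infty$ if there is none. Define
\[
\kappa(\pi)=\E^\pi\sum_{h=1}^H\I\{a_h\ne\pi_h^0(s_h)\},\qquad
p(\pi)=\sP^\pi(T\le H),\qquad
\Delta_h^\pi(s)=d_h^\pi(s)-d_h^{\pi^0}(s).
\]
Note that $p(\pi)\le\kappa(\pi)$. For the expert we write $\kappa$, $p$ and $\DE_h$. Thus $\kappa/H$ is the usual classification error of $\pi^0$.

\textbf{Notation.} For a signed measure $\mu$, we put $\mu(f)=\sum_x\mu(x)f(x)$ and $\|\mu\|_\gF=\sup_{f\in\gF}|\mu(f)|$. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants.

\section{Warm-up: Repairing a Policy with Known Transitions}
\label{sec:warm}

The expert's state-action distribution is expensive to estimate, because it contains all the fine detail of the expert's actions. Our first observation is that it suffices to match states while rarely deviating from $\pi^0$. Consider the \emph{anchored} objective
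\begin{equation}\label{eq:J}
J(\pi)=\kappa(\pi)+\sum_{h=1}^H\|\Delta_h^\pi-\DE_h\|_\gF .
\end{equation}

\begin{lem}\label{lem:gap}
Suppose that $\gF\subseteq[0,1]^\gS$ contains $s\mapsto P_hf(s,\pi_h^0(s))$ for all $h<H$ and $f\in[0,1]^\gS$. Then $\Gap(\pi)\le2\kappa+2J(\pi)$ for every policy $\pi$.
\end{lem}

All proofs are in the appendix. To estimate $\DE_h$, we couple a trajectory of any policy $\pi$ with one of $\pi^0$. The two agree up to and including $s_T$, and then continue independently. We call this the \emph{first-deviation coupling}. For a deterministic Markov policy $b$ and $t\le h$, let $G_{t\to h}^{M,b}(\cdot|s)$ be the law of $s_h$ given $s_t=s$ under $M$ and $b$. Write $G_{t\to h}^{M,b}f(s)$ for the corresponding expectation of $f$. The coupling gives
\begin{equation}\label{eq:coupling}
\Delta_h^\pi(f)=\E^\pi\Big[\I\{T<h\}\big(f(s_h)-G_{T\to h}^{P,\pi^0}f(s_T)\big)\Big].
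\end{equation}

Our second observation is that the observed state $s_h$ should be replaced by the distribution from which it was drawn. Given a kernel $M$, set $\widetilde\Delta_1=0$ and, for $h\ge2$,
\begin{equation}\label{eq:estimator}
\widetilde\Delta_h=\frac1m\sum_{\tau\in\gD}\I\{T<h\}\Big(M_{h-1}(\cdot|s_{h-1},a_{h-1})-G_{T\to h}^{M,\pi^0}(\cdot|s_T)\Big).
\end{equation}
Only demonstrations on which $\pi^0$ errs contribute, and every contribution lies under the envelope of $M$.

\begin{lem}\label{lem:variance}
If $M$ is fixed and has effective size at most $K$, then $\E\|\widetilde\Delta_h-\E\widetilde\Delta_h\|_1\le\sqrt{2Kp/m}$.
\end{lem}

With $M=P$, the estimator is unbiased by \eqref{eq:coupling}. Since $J(\piE)=\kappa$, minimizing \eqref{eq:J} with $\widetilde\Delta_h$ in place of $\DE_h$ gives an expected gap of at most $4\kappa+4H\sqrt{2Kp/m}$. The repaired policy may still make mistakes. It chooses them so that their effects on later state distributions nearly cancel.

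\section{Main Results: Repairing a Policy with Unknown Transitions}
\label{sec:main}

From now on $\rho$ and $P$ are unknown, and we make one assumption.

\begin{asmp}\label{asmp}
The learner knows a closed set $\gM$ of kernels with $P\in\gM$, and every member of $\gM$ has effective size at most $K$.
\end{asmp}

The class $\gM$ may be far too large to learn in total variation. In a block MDP, for example, it contains every emission distribution. We measure only the complexity of the \emph{backups}
\[
\gQ=\{M_hf:\ M\in\gM,\ h<H,\ f\in[0,1]^\gS\}.
\]
Fix $n\ge2$, let $\gQ_0\subseteq\gQ$ be a smallest $1/n$-net in the supremum norm, and put
\[
\beta=\log(nH|\gQ_0|),\qquad \lambda=\frac1{4H},\qquad
\zeta_n=\frac{H^5KA(KA+\beta)\log n}{n}.
\]

We build both the policies and the discriminators from $\gQ$. Let $\gB_h$ consist of $\pi_h^0$ and the decision rules
\begin{equation}\label{eq:rules}
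s\mapsto\arg\max_a\big[\I\{a=\pi_h^0(s)\}+2Hq(s,a)\big],\qquad q\in\gQ_0,
\end{equation}
with ties broken in a fixed way. Let $\gB=\prod_h\gB_h$. A \emph{mixture} draws one $b\in\gB$ at the start of an episode and follows it. Let $\gF$ consist of the functions of $s$ of the forms
\begin{equation}\label{eq:F}
q(s,b_h(s)),\qquad \chi_h^b(s):=\I\{b_h(s)\ne\pi_h^0(s)\},\qquad
\min\Big\{1,\max_a\big[|q-q'|+q''\big](s,a)\Big\},
\end{equation}
where $q,q',q''\in\gQ$, $b\in\gB$ and $h\le H$. This class is compact, contains $0$, and satisfies the condition of Lemma~\ref{lem:gap}.

The algorithm minimizes an empirical version of \eqref{eq:J} over mixtures:
\begin{equation}\label{eq:Jhat}
\widehat J(\pi)=\widehat\kappa(\pi)+\sum_{h=1}^H\|\widehat\Delta_h^\pi-\widetilde\Delta_h\|_\gF .
\end{equation}

\begin{prop}\label{prop:meta}
Suppose that
\begin{itemize}
\item[(a)] every mixture $\pi$ satisfies $|\widehat\kappa(\pi)-\kappa(\pi)|\le\frac12\kappa(\pi)+\erfe$ and $\sum_h\|\widehat\Delta_h^\pi-\Delta_h^\pi\|_\gF\le\kappa(\pi)+2\erfe$;
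\item[(b)] $\sum_h\|\widetilde\Delta_h-\DE_h\|_\gF\le\eest$;
\item[(c)] some mixture $\pi^\dagger$ has $J(\pi^\dagger)\le\kappa+\eapp$.
\end{itemize}
Then every mixture $\bar\pi$ that minimizes $\widehat J$ has $\Gap(\bar\pi)\le22\kappa+36\erfe+10\eest+20\eapp$.
\end{prop}

The framework of \citet{xu2023} evaluates all policies to the same accuracy. Condition (a) instead allows an error proportional to how often a policy deviates. This is why $1/\varepsilon$ interactions will suffice. We now treat the three errors in turn.

\subsection{Controlling the Exploration Error}

The model has to be accurate only after a deviation, and there only to the coarse level $\lambda$.

\begin{defn}\label{def:local}
A kernel $\hP$ is \emph{$\eta$-accurate around $\pi^0$} if, for every policy $\pi$ and all $f\in\gF$ and $b\in\gB$,
\begin{align}
\E^\pi\big[\I\{T\le h\}\,|(\hP_h-P_h)f|(s_h,a_h)\big]&\le\lambda p(\pi)+\eta &&(h<H),\label{eq:acc1}\\
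\E^\pi\big[\I\{T\le h\}\,|G_{T\to h}^{\hP,b}f-G_{T\to h}^{P,b}f|(s_T)\big]&\le\lambda p(\pi)+\eta &&(h\le H).\label{eq:acc2}
\end{align}
\end{defn}

Number the learner's episodes $1,\dots,3n$, and define the loss
\[
\mathcal L_{i,h}(q,f)=\sum_{l\le i}\big(q(s_h^l,a_h^l)-f(s_{h+1}^l)\big)^2 .
\]
With $c_0$ the absolute constant from Lemma~\ref{lem:regression}, the models that survive $j$ episodes are
\[
\gM_j=\Big\{M\in\gM:\ \mathcal L_{i,h}(M_hf,f)\le\min_{q\in\gQ}\mathcal L_{i,h}(q,f)+c_0\beta\ \text{ for all } i\le j,\ h<H,\ f\in\gF\Big\}.
\]
For a tuple $\theta=(M,M',f_2,\dots,f_H)$ with $M,M'\in\gM$ and $f_h\in\gF$, define the \emph{widths} $v_H=0$ and
\begin{equation}\label{eq:width}
v_h(s)=\min\Big\{1,\max_a\big[|(M_h-M_h')f_{h+1}|+M_hv_{h+1}\big](s,a)\Big\}.
\end{equation}
Each $v_h$ belongs to $\gF$. It measures how much disagreement between the two models can be reached from $s$. The \emph{score} of a trajectory is $g_\theta=(\max_hv_h(s_h)-\lambda)_+$.

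\begin{algorithm}[htbp]
\caption{Reward-free Exploration around a Base Policy}
\label{alg:explore}
\begin{algorithmic}[1]
\STATE Run $\pi^0$ for $n$ episodes. Let $\hE$ denote the average over these rollouts.
\STATE Run $n$ \emph{probes}. Each follows $\pi^0$, except for a uniform action at one uniformly chosen step.
\FOR{$j=2n+1,\dots,3n$}
\STATE Among tuples with $M,M'\in\gM_{j-1}$, choose $\theta_j$ maximizing $\hE g_\theta$.
\STATE Follow $\pi^0$ until the first step $\sigma$ with $v_\sigma(s_\sigma)>\lambda$. From step $\sigma$ on, take the maximizing actions in \eqref{eq:width}, and any action at step $H$.
\ENDFOR
\ENSURE Any $\hP\in\gM_{3n}$.
\end{algorithmic}
\end{algorithm}

The maxima exist by compactness. If some $\gM_j$ is empty, the learner stops and returns $\pi^0$. Appendix~\ref{app:conc} defines an event $\mathcal E$ of probability at least $1-2/n$, determined by the $3n$ episodes, on which this does not happen.

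\begin{lem}\label{lem:explore}
On $\mathcal E$, the output $\hP$ is $\eta$-accurate around $\pi^0$, where $\eta=C\zeta_n/H$ for a sufficiently large $C$.
\end{lem}

\subsection{Controlling the Estimation Error}

For the expert we use \eqref{eq:estimator} with $M=\hP$. For the learner's own policies we reuse the rollouts of $\pi^0$. On such a rollout, let $T_b$ be the first step at which $b\in\gB$ disagrees with $\pi^0$. Define
\begin{equation}\label{eq:own}
\begin{aligned}
\widehat\Delta_h^b(f)&=\hE\Big[\I\{T_b\le h\}\big(G_{T_b\to h}^{\hP,b}f-G_{T_b\to h}^{\hP,\pi^0}f\big)(s_{T_b})\Big],\\
\widehat\kappa(b)&=\sum_{h=1}^H\hE\Big[\I\{T_b\le h\}\,G_{T_b\to h}^{\hP,b}\chi_h^b(s_{T_b})\Big],
\end{aligned}
\end{equation}
and extend both linearly to mixtures.

\begin{lem}\label{lem:estimate}
On $\mathcal E$, condition (a) of Proposition~\ref{prop:meta} holds with $\erfe=2H\eta$. Moreover, with the expectation taken over $\gD$,
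\[
\E\sum_{h=1}^H\|\widetilde\Delta_h-\DE_h\|_\gF\le H\sqrt{2Kp/m}+\frac p2+2H\eta .
\]
\end{lem}

The class $\gF$ is used only to bound the bias, which comes from the model. The fluctuation caused by the demonstrations is bounded in $\ell_1$ by Lemma~\ref{lem:variance}. Hence the size of $\gF$ does not affect the number of demonstrations.

\subsection{Controlling the Approximation Error}

The class $\gB$ need not contain the expert. Nevertheless, one of its mixtures does essentially as well as the expert in the anchored objective.

\begin{lem}\label{lem:approx}
Condition (c) of Proposition~\ref{prop:meta} holds with $\eapp=4H^2/n$.
\end{lem}

\subsection{Anchor-AIL: The Complete Algorithm}

\begin{algorithm}[htbp]
\caption{Anchor-AIL}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Base policy $\pi^0$, demonstrations $\gD$, class $\gM$, and $n$.
\STATE Obtain $\hP$ and the rollouts of $\pi^0$ from Algorithm~\ref{alg:explore}.
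\STATE Compute $\widetilde\Delta_h$ by \eqref{eq:estimator} with $M=\hP$, and $\widehat\Delta_h^b,\widehat\kappa(b)$ by \eqref{eq:own}.
\ENSURE A mixture $\bar\pi$ minimizing \eqref{eq:Jhat}.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let Assumption~\ref{asmp} hold. For every expert and every deterministic Markov base policy, Anchor-AIL uses $m$ demonstrations and at most $3n$ reward-free episodes, and
\[
\E\,\Gap(\bar\pi)\le27\kappa+15H\sqrt{\frac{Kp}{m}}+C\zeta_n .
\]
In particular, $\E\,\Gap(\bar\pi)\lesssim\kappa+KH^2/m+\zeta_n$.
\end{thm}

\begin{rem}
The base policy itself may have a gap of order $H\kappa$. Theorem~\ref{thm:main} lowers this to $O(\kappa)$ with $KH^2/\kappa$ demonstrations and enough interactions, however the base policy was trained. The algorithm does not need to know $\kappa$ or $p$.
\end{rem}

\section{Anchor-AIL with Unknown State Abstractions}
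\label{sec:abstraction}

We now apply Theorem~\ref{thm:main} to two standard models. In each, the learner knows only a finite class $\Psi$ of representations, and $\ell=\log|\Psi|$.

\textbf{Block abstractions} \citep{du2019}. Some $\phi=(\phi_1,\dots,\phi_H)\in\Psi$, with $\phi_h:\gS\to\{1,\dots,K\}$, has two properties. First, $P_h(\cdot|s,a)$ depends on $s$ only through $\phi_h(s)$. Second, the conditional law of the next state $s'$ given $\phi_{h+1}(s')$ does not depend on $(s,a)$. The reward need not respect $\phi$.

\textbf{Low-rank dynamics} \citep{agarwal2020}. Some $\phi\in\Psi$, with $\phi_h:\gS\times\gA\to\mathbb R^K$, satisfies $P_h(s'|s,a)=\langle\phi_h(s,a),\mu_h(s')\rangle$. The map $\mu_h$ is unrestricted.

In both cases Assumption~\ref{asmp} holds and $\zeta_n=\widetilde O(H^5KA(KA+\ell)/n)$; see Appendix~\ref{app:examples}.

\subsection{Expert Sample Complexity}

Let $\Pi$ be a finite class of deterministic Markov policies containing the expert, and let $L=1+\log|\Pi|$. Parameters may be shared between steps. In a general MDP, the mistakes of a cloned policy can cluster within a trajectory, so that $\kappa$ is of order $HL/m$. A small effective size prevents this.

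\begin{lem}\label{lem:bc}
Suppose that $P$ has effective size at most $K$, and let $\pi^0\in\Pi$ agree with $m$ demonstrations. Then $\E p\le L/m$ and $\E\kappa\le\min\{HL,\ 2L+KH\}/m$.
\end{lem}

\begin{thm}\label{thm:class}
Let Assumption~\ref{asmp} hold and let $\piE\in\Pi$. Given $2m$ demonstrations, choose $\pi^0\in\Pi$ that agrees with the first $m$. Return $\pi^0$ if $L\le K$, and otherwise run Anchor-AIL with the other $m$. The output satisfies
\begin{equation}\label{eq:rate}
\E\,\Gap(\bar\pi)\lesssim\frac{L+H\sqrt{L\min\{K,L\}}}{m}+\zeta_n .
\end{equation}
In particular, suppose that $A\ge2$, that $\phi\in\Psi$ is a block abstraction, and that $\piE_h(s)$ is a function of $\phi_h(s)$. Taking $\Pi$ to be all policies of this form gives
\begin{equation}\label{eq:blockrate}
\E\,\Gap(\bar\pi)\lesssim\frac{\ell+H\sqrt{K\ell}+KH^{3/2}\log A}{m}+\zeta_n .
\end{equation}
\end{thm}

\subsection{Lower Bounds}

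\begin{thm}\label{thm:lower}
Let $A=2$, $K\ge5$, $N\ge1$ and $m\ge2$. In each case below there is a family of block MDPs with at most $K$ abstract states, whose experts are deterministic functions of the abstract state and the step. Every learner with $m$ demonstrations has the stated expected gap on some member of the family.
\begin{itemize}
\item[(i)] If $m\ge N$, the gap is $\gtrsim(N+H\sqrt{N\min\{K,N\}})/m$. The family has $2^N$ abstractions and $2^N$ experts, and the kernel is known.
\item[(ii)] If $m\ge KH$, the gap is $\gtrsim KH^{3/2}/m$. The abstraction and the kernel are known.
\item[(iii)] If the learner runs $n$ episodes and $m+n\ge N$, the gap is $\gtrsim HN/(m+n)$. The family has $2^N$ members. The bound holds even if the expert labels every state that the learner visits.
\end{itemize}
\end{thm}

Part (i) shows that the first term of \eqref{eq:rate} is sharp, even with unlimited interaction. Since $\sqrt{KN}\le\sqrt{N\min\{K,N\}}+K$, parts (i) and (ii) do the same for \eqref{eq:blockrate} when $A=2$. These two parts use the worst-case reward in the definition of $\Gap$. Part (iii) holds for a fixed reward. It shows that order $H\ell/\varepsilon$ episodes of some kind are necessary. Anchor-AIL allows almost all of them to be collected without the expert.

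\subsection{Bisimulation Is Not Enough}

Call $\phi$ an \emph{expert-consistent bisimulation} if the reward, the expert's action and the law of the next \emph{abstract} state depend on $s$ only through $\phi_h(s)$. This is Assumption~1 of \citet{xu2023}. When $\phi$ is known, MB-TAIL needs $\widetilde O(KH^{3/2}/\varepsilon)$ demonstrations and polynomially many interactions. This guarantee does not survive a choice between two candidates.

\begin{thm}\label{thm:bisim}
Let $A=2$, $K\ge6$, $n\ge1$, $H\ge2\log_2(n+1)+4$ and $m\ge KH$. There are two known maps $\phi^1,\phi^2$ onto $K$ abstract states and a family of instances with the following properties. In each instance the expert is optimal, and one of the two maps is an expert-consistent bisimulation. Every learner with $m$ demonstrations and $n$ reward-free episodes has, on some instance with reward $r$,
\[
\E\big[V_r^{\piE}-V_r^{\bar\pi}\big]\gtrsim\frac{KH^2}{m\log(n+1)} .
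\]
\end{thm}

BC attains $O(KH^2/m)$ on this family. Improving on that rate by a factor $u$ therefore takes $2^{\Omega(u)}$ interactions, for $u$ up to order $H$.

\section{Conclusion}

When the dynamics have small effective size, reward-free interaction stops the errors of a cloned policy from compounding. This determines the expert sample complexity of IL with an unknown block abstraction. Our guarantees are statistical, and we do not claim that Algorithms~\ref{alg:explore} and~\ref{alg:main} can be implemented efficiently. The powers of $H$, $K$ and $A$ in the interaction complexity are not matched by our lower bound. Closing these gaps and treating stochastic base policies remain open.

\appendix

\section{Proof of Results in Section~\ref{sec:warm}}

\subsection{Proof of Lemma~\ref{lem:gap}}

Put $\delta_h=d_h^{\piE}-d_h^\pi$. Let $k_h$ be the sum of the probabilities that $\piE$ and $\pi$ deviate at step $h$, so that $\sum_hk_h=\kappa+\kappa(\pi)$. For any $g:\gS\times\gA\to[0,1]$, replacing $a_h$ by $\pi_h^0(s_h)$ gives
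\begin{equation}\label{eq:swap}
\delta_h(g)\le k_h+\delta_h\big(g(\cdot,\pi_h^0(\cdot))\big).
\end{equation}
Fix a reward $r$ and let $f_h=r_h(\cdot,\pi_h^0(\cdot))$. Then $\delta_h(r_h)\le k_h+\delta_h(f_h)$, and $\delta_1(f_1)=0$. For $h\ge2$, applying \eqref{eq:swap} at step $h-1$ gives
\[
\delta_h(f_h)=\delta_{h-1}(P_{h-1}f_h)\le k_{h-1}+\|\Delta_{h-1}^\pi-\DE_{h-1}\|_\gF .
\]
Summing over $h$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:variance}}

Let $h\ge2$, let $Y$ be one summand of \eqref{eq:estimator}, and let $z=\overline M_{h-1}$. On $\{T<h\}$ we have $Y=x-y$, where $x$ and $y$ are mixtures of rows of $M_{h-1}$. Thus $0\le x,y\le z$, and $Y(s)^2\le z(s)(x(s)+y(s))$. Summing over states with $z(s)>0$ gives $\sum_s\E Y(s)^2/z(s)\le2p$. By independence and the Cauchy--Schwarz inequality,
\[
\E\|\widetilde\Delta_h-\E\widetilde\Delta_h\|_1\le\sum_s\sqrt{\frac{\E Y(s)^2}{m}}\le\sqrt{\frac{2p}{m}\sum_sz(s)}\le\sqrt{\frac{2Kp}{m}} .
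\]
This proves the lemma. \qed

\section{Proof of Results in Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:meta}}

By (a), (b) and the triangle inequality, every mixture satisfies
\[
\widehat J(\pi)\le\tfrac52J(\pi)+\eest+3\erfe .
\]
Condition (a) also gives $\kappa(\pi)\le2\widehat\kappa(\pi)+2\erfe$. Hence
\[
J(\pi)\le2\kappa(\pi)+\sum_h\|\widehat\Delta_h^\pi-\widetilde\Delta_h\|_\gF+\eest+2\erfe\le4\widehat J(\pi)+\eest+6\erfe .
\]
Since $\widehat J(\bar\pi)\le\widehat J(\pi^\dagger)$, we obtain $J(\bar\pi)\le10(\kappa+\eapp)+5\eest+18\erfe$. Now apply Lemma~\ref{lem:gap}. \qed

\subsection{Concentration Lemmas}
\label{app:conc}

Restricting $q,q',q''$ in \eqref{eq:F} to $\gQ_0$ gives a $3/n$-net $\gF_0$ of $\gF$ with $|\gF_0|\le5H|\gQ_0|^3$. In particular, $\log|\gF_0|\lesssim\beta$ and $\log|\gB|\lesssim H\beta$. Let $\pi^{(l)}$ be the policy used in episode $l$.

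\begin{lem}\label{lem:regression}
For a suitable absolute constant $c_0$, the following holds with probability at least $1-1/n$. For all $j\le3n$ we have $P\in\gM_j$, and for all $M\in\gM_j$, $h<H$ and $f\in\gF$,
\[
\sum_{l\le j}d_h^{\pi^{(l)}}\big(|(M_h-P_h)f|^2\big)\le9c_0\beta .
\]
\end{lem}

\begin{proof}
Fix $h$, $q\in\gQ_0$ and $f\in\gF_0$. Put $e=q-P_hf$, $e_l=e(s_h^l,a_h^l)$ and $\xi_l=f(s_{h+1}^l)-P_hf(s_h^l,a_h^l)$. Then
\[
\mathcal L_{j,h}(q,f)-\mathcal L_{j,h}(P_hf,f)=\sum_{l\le j}(e_l^2-2e_l\xi_l).
\]
Given the past up to $(s_h^l,a_h^l)$, the variable $\xi_l$ is centered and lies in an interval of length one. By Hoeffding's lemma, $\exp\sum_{l\le j}(2e_l\xi_l-e_l^2/2)$ is a supermartingale. So is $\exp\sum_{l\le j}(\frac12d_h^{\pi^{(l)}}(e^2)-e_l^2)$, because $\exp(-x)\le1-x/2$ on $[0,1]$. By Ville's inequality and a union bound, with probability at least $1-1/n$ we have, for all $j$, $h$ and pairs in the nets,
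\begin{equation}\label{eq:ville}
\mathcal L_{j,h}(q,f)-\mathcal L_{j,h}(P_hf,f)\ge\frac12\sum_{l\le j}e_l^2-c_0\beta,\qquad
\sum_{l\le j}d_h^{\pi^{(l)}}(e^2)\le2\sum_{l\le j}e_l^2+c_0\beta .
\end{equation}
The constant here does not depend on how the policies are chosen. Passing from the nets to $\gQ\times\gF$ changes each of the at most $3n$ summands by $O(1/n)$. So \eqref{eq:ville} holds on $\gQ\times\gF$ with a larger absolute constant $c_0$.

The first inequality shows that $P\in\gM_j$. If $M\in\gM_j$, take $q=M_hf$. Since $P_hf\in\gQ$, the left side of the first inequality is at most $c_0\beta$. Thus $\sum_le_l^2\le4c_0\beta$, and the second inequality gives the claim.
\end{proof}

\begin{lem}\label{lem:rollouts}
With probability at least $1-1/n$, for all $f_1,\dots,f_H\in\gF$ and $b\in\gB$, both
\[
g=\big(\max_hf_h(s_h)-\lambda\big)_+\qquad\text{and}\qquad g=\I\{T_b\le H\}f_{T_b}(s_{T_b})
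\]
satisfy $|\hE g-\E^{\pi^0}g|\le\lambda\,\E^{\pi^0}g+CH^2\beta/n$.
\end{lem}

\begin{proof}
Taking every $f_h$ in $\gF_0$ gives a $3/n$-net of these functions, of size at most $\exp(CH\beta)$. Each takes values in $[0,1]$, so its variance is at most its mean $x$. On the net, Bernstein's inequality and a union bound give a deviation of at most
\[
C\sqrt{xH\beta/n}+CH\beta/n\le\lambda x+C'H\beta/(\lambda n).
\]
Leaving the net costs $O(1/n)$.
\end{proof}

Let $\mathcal E$ be the event on which the conclusions of both lemmas hold.

\subsection{Proof of Lemma~\ref{lem:explore}}

We work on $\mathcal E$, where the argument is deterministic. Throughout, $j$ ranges over $2n+1,\dots,3n$. Let $\alpha_j$ be the probability that $\pi^{(j)}$ switches, that is, that $\sigma\le H$. Let $\alpha=\min_j\alpha_j$.

\textbf{Step 1: some round has a small switching probability.} We claim that $\alpha\lesssim\zeta_n/H$, and may assume $\alpha>0$. For $\theta_j=(M,M',f_2,\dots,f_H)$ with widths $v_h$, put
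\[
e_h^j=|(M_h-P_h)f_{h+1}|+|(M_h'-P_h)f_{h+1}|+|(M_h-P_h)v_{h+1}|\in[0,3].
\]
Since $M,M'\in\gM_{j-1}$ and $f_{h+1},v_{h+1}\in\gF$, Lemma~\ref{lem:regression} gives
\begin{equation}\label{eq:past}
\sum_{l<j}d_h^{\pi^{(l)}}\big((e_h^j)^2\big)\lesssim\beta .
\end{equation}
Define the measures
\[
\mu_h^j(x)=\frac\alpha{\alpha_j}\sP^{\pi^{(j)}}\big(\sigma=h,\ (s_h,a_h)=x\big),\qquad
\nu_h^j(x)=\frac\alpha{\alpha_j}\sP^{\pi^{(j)}}\big(\sigma<h,\ (s_h,a_h)=x\big).
\]
For $\sigma\le h<H$, the choice of action gives $v_h(s_h)\le(e_h^j+P_hv_{h+1})(s_h,a_h)$. We have $v_\sigma(s_\sigma)>\lambda$ and $v_H=0$, so taking expectations and telescoping yields
\begin{equation}\label{eq:telescope}
\lambda\alpha\le\sum_{h<H}\mu_h^j(e_h^j)+\sum_{2\le h<H}\nu_h^j(e_h^j).
\end{equation}

Consider the first sum. The measures $\mu_h^j$ have total mass $\alpha$ over all $h$, and $\mu_h^j(s,a)\le d_h^{\pi^0}(s)$. Each of the $n$ probes visits $(s,a)$ at step $h$ with probability at least $d_h^{\pi^0}(s)/(HA)$. By \eqref{eq:past}, $\mu_h^j((e_h^j)^2)\lesssim HA\beta/n$. The Cauchy--Schwarz inequality then gives
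\begin{equation}\label{eq:mu}
\sum_{h<H}\mu_h^j(e_h^j)\lesssim H\sqrt{\alpha A\beta/n}.
\end{equation}

For the second sum, fix $h$ and put $w(s,a)=\alpha\overline P_{h-1}(s)$. Its total mass is at most $\alpha KA$. The event $\{\sigma<h\}$ is decided before $s_h$ is drawn, so $\nu_h^j\le w$. Also $\nu_h^j\le d_h^{\pi^{(j)}}$. Let $W_j=w+\sum_{2n<l<j}\nu_h^l$. Then \eqref{eq:past} gives $W_j((e_h^j)^2)\lesssim KA+\beta$. Summing over $x$ with $w(x)>0$ and using $y\le2\log(1+y)$ on $[0,1]$, we have
\[
\sum_j\sum_x\frac{\nu_h^j(x)^2}{W_j(x)}\le\sum_xw(x)\sum_j2\log\frac{W_{j+1}(x)}{W_j(x)}\le2\alpha KA\log(n+1).
\]
By the Cauchy--Schwarz inequality over the pairs $(j,x)$,
\begin{equation}\label{eq:nu}
\sum_j\nu_h^j(e_h^j)\lesssim\sqrt{\alpha KA\log n}\cdot\sqrt{n(KA+\beta)} .
\end{equation}
Average \eqref{eq:telescope} over $j$ and insert \eqref{eq:mu} and \eqref{eq:nu}. This gives $\lambda\alpha\lesssim H\sqrt{\alpha KA(KA+\beta)\log(n)/n}$. Since $\lambda=1/(4H)$, the claim follows.

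\textbf{Step 2: all surviving scores are small.} Choose $j$ with $\alpha_j=\alpha$. The policy $\pi^{(j)}$ follows $\pi^0$ until it switches, so $\E^{\pi^0}g_{\theta_j}\le\alpha$. Any $\theta$ with models in $\gM_{3n}$ was eligible in round $j$, and hence $\hE g_\theta\le\hE g_{\theta_j}$. Applying Lemma~\ref{lem:rollouts} to both scores, with $\lambda\le1/8$, gives
\[
\E^{\pi^0}g_\theta\le2\alpha+CH^2\beta/n\le\eta .
\]
Let $v_h$ be the widths of $\theta$, and let $\pi$ be any policy. In the first-deviation coupling, $s_T$ lies on the trajectory of $\pi^0$. Thus $v_T(s_T)$ is at most $\lambda$ plus the score of that trajectory, and
\begin{equation}\label{eq:vT}
\E^\pi\big[\I\{T\le H\}\,v_T(s_T)\big]\le\lambda p(\pi)+\eta .
\end{equation}

\textbf{Step 3: the widths dominate the errors.} We use tuples with $M=P$ and $M'=\hP$, both of which lie in $\gM_{3n}$.

For \eqref{eq:acc1}, take $f_{h+1}=f$ and all other test functions equal to zero. Put $u=|(\hP_h-P_h)f|\le1$. Backward induction from $t=h$ using \eqref{eq:width} gives
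\[
\E^\pi[u(s_h,a_h)\mid s_1,a_1,\dots,s_t,a_t]\le v_t(s_t)\qquad(t\le h).
\]
The event $\{T=t\}$ is determined by the conditioning variables, so \eqref{eq:vT} implies \eqref{eq:acc1}.

For \eqref{eq:acc2}, take $f_t=G_{t\to h}^{\hP,b}f$ for $t\le h$, and $f_t=0$ for $t>h$. These functions lie in $\gF$, because $f_h=f$ and $f_t(s)=\hP_tf_{t+1}(s,b_t(s))$ for $t<h$. The errors $D_t=|f_t-G_{t\to h}^{P,b}f|$ satisfy $D_h=0$ and
\[
D_t(s)\le\min\Big\{1,\big[|(\hP_t-P_t)f_{t+1}|+P_tD_{t+1}\big](s,b_t(s))\Big\}.
\]
By induction $D_t\le v_t$, and \eqref{eq:vT} implies \eqref{eq:acc2}. \qed

\subsection{Proof of Lemma~\ref{lem:estimate}}

Fix $b\in\gB$. The pair $(T_b,s_{T_b})$ under $\pi^0$ has the same law as $(T,s_T)$ under $b$. By \eqref{eq:coupling} and the Markov property, replacing $\hE$ by $\E^{\pi^0}$ and $\hP$ by $P$ in \eqref{eq:own} gives exactly $\Delta_h^b(f)$ and $\kappa(b)$.

Each term in \eqref{eq:own} has the form
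\[
\hE\big[\I\{T_b\le h\}\,G_{T_b\to h}^{\hP,b'}f(s_{T_b})\big],\qquad b'\in\{b,\pi^0\},\quad f\in\gF .
\]
Its integrand is of the second type in Lemma~\ref{lem:rollouts}, with $f_t=0$ for $t>h$, and has mean at most $p(b)$. That lemma is uniform, so it applies although $\hP$ depends on the rollouts. The first replacement therefore changes the term by at most $\lambda p(b)+\eta$. By \eqref{eq:acc2}, the same is true of the second. Hence
\[
\|\widehat\Delta_h^b-\Delta_h^b\|_\gF\le4(\lambda p(b)+\eta),\qquad
|\widehat\kappa(b)-\kappa(b)|\le2H(\lambda p(b)+\eta).
\]
As $p(b)\le\kappa(b)$ and $\lambda=1/(4H)$, condition (a) holds for $b$. It extends to mixtures by averaging.

Now condition on the interactions, which are independent of $\gD$. In \eqref{eq:coupling} we may replace $f(s_h)$ by $P_{h-1}f(s_{h-1},a_{h-1})$. Applying \eqref{eq:acc1} at step $h-1$ and \eqref{eq:acc2} at step $h$, with $\pi=\piE$ and $b=\pi^0$, gives
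\[
\|\E\widetilde\Delta_h-\DE_h\|_\gF\le2(\lambda p+\eta).
\]
The kernel $\hP$ lies in $\gM$, so Lemma~\ref{lem:variance} bounds the fluctuation. Use $\|\cdot\|_\gF\le\|\cdot\|_1$ and sum over $h$. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}

Fix $w=(w_1,\dots,w_H)$ with $w_h\in[0,1]^\gS$, and consider the reward $w_h(s)+\I\{a=\pi_h^0(s)\}$. Its optimal values $V_h^*$ lie in $[0,2H]$. So $P_hV_{h+1}^*/(2H)$ belongs to $\gQ$ and is within $1/n$ of some $q_h\in\gQ_0$. Let $b_h$ be the rule \eqref{eq:rules} for $q_h$, and let $b_H=\pi_H^0$. At every state, $b$ takes an action whose optimal action value is within $4H/n$ of the best. Hence $b$ is $4H^2/n$-optimal. Comparing it with the expert gives
\[
\kappa(b)+\sum_h(\DE_h-\Delta_h^b)(w_h)\le\kappa+4H^2/n .
\]
The left side is affine in $w$ and extends linearly to mixtures. By the minimax theorem, a single mixture $\pi^\dagger$ satisfies the inequality for all $w$. The measure $\DE_h-\Delta_h^{\pi^\dagger}$ has total mass zero, so its maximum over $w_h\in[0,1]^\gS$ is at least its $\gF$-norm. Thus $J(\pi^\dagger)\le\kappa+4H^2/n$. \qed

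\subsection{Proof of Theorem~\ref{thm:main}}

On $\mathcal E$, apply Proposition~\ref{prop:meta} with Lemmas~\ref{lem:estimate} and~\ref{lem:approx}, and average over $\gD$. The expected gap is at most
\[
22\kappa+72H\eta+10\Big(H\sqrt{2Kp/m}+\frac p2+2H\eta\Big)+\frac{80H^2}{n}\le27\kappa+15H\sqrt{Kp/m}+C\zeta_n .
\]
The gap never exceeds $H$, so the complement of $\mathcal E$ adds at most $2H/n\lesssim\zeta_n$. The last claim follows from $2H\sqrt{Kp/m}\le\kappa+KH^2/m$. \qed

\section{Proof of Results in Section~\ref{sec:abstraction}}

\subsection{Verification of Assumption~\ref{asmp}}
\label{app:examples}

Suppose that $M_h$ has rank at most $K$. Among its rows, choose a basis of the row space with the largest absolute determinant; this is a barycentric spanner \citep{awerbuch2008}. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. The rows are nonnegative, so $\overline M_h$ is at most the sum of the basis rows. Its mass is therefore at most $K$.

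For either model, let $\gM$ be the set of all kernels of the stated form. This set is closed, and its members have rank at most $K$. For block abstractions, every backup is a $[0,1]$-valued function of $(\phi_h(s),a)$. Dividing each of its $KA$ coordinates into $n$ intervals gives $|\gQ_0|\le H|\Psi|n^{KA}$. For low-rank dynamics, every backup lies in the unit ball of one of $H|\Psi|$ spaces of dimension at most $K$. The volume bound gives $|\gQ_0|\le H|\Psi|(3n)^K$. In both cases $\beta\lesssim\ell+KA\log n+\log H$.

\subsection{Proof of Lemma~\ref{lem:bc}}

A policy that errs on an expert trajectory with probability more than $x$ agrees with all $m$ demonstrations with probability at most $\exp(-mx)$. Hence $\sP(mp>\log|\Pi|+y)\le\exp(-y)$ for $y\ge0$. Integrating gives $\E p\le L/m$. Since $\kappa\le Hp$, we also have $\E\kappa\le HL/m$.

For the remaining bound, let $I_h^\pi(s)=\I\{\pi_h(s)\ne\piE_h(s)\}$. Let $z_h^i$ be the conditional law of the state $s_h^i$ in demonstration $i$ given its past. Thus $z_1^i=\rho$ and $z_h^i=P_{h-1}(\cdot|s_{h-1}^i,a_{h-1}^i)$. Put $Z_h=\sum_iz_h^i$. Since $(1-x)\exp(x)\le1$, successive conditioning shows that each $\pi\in\Pi$ satisfies
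\[
\E\prod_{i,h}\big(1-I_h^\pi(s_h^i)\big)\exp\big(z_h^i(I_h^\pi)\big)\le1 .
\]
Sum over $\pi$ and keep only the term of the consistent policy $\pi^0$. Jensen's inequality gives
\begin{equation}\label{eq:Z}
\E\sum_hZ_h(I_h^{\pi^0})\le\log|\Pi| .
\end{equation}
Let $x=md_h^{\piE}(s)$, which is the mean of $Z_h(s)$. The variance of $Z_h(s)$ is zero for $h=1$ and at most $x\overline P_{h-1}(s)$ for $h\ge2$. When $x>0$ we have $x\le2Z_h(s)+(x-Z_h(s))^2/x$. Multiply by $I_h^{\pi^0}(s)$, bound this indicator by one in the last term, and sum over $(h,s)$. By \eqref{eq:Z},
\[
m\,\E\kappa\le2\log|\Pi|+\sum_{h\ge2}\sum_s\overline P_{h-1}(s)\le2L+KH .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:class}}

The first-deviation coupling gives $\Gap(\pi^0)\le Hp$. With Lemma~\ref{lem:bc}, this proves \eqref{eq:rate} when $L\le K$. Otherwise, apply Theorem~\ref{thm:main} conditionally on the first $m$ demonstrations. Lemma~\ref{lem:bc} gives $\E\kappa\le(2L+H\sqrt{KL})/m$ and $\E\sqrt p\le\sqrt{L/m}$, which prove \eqref{eq:rate}. For \eqref{eq:blockrate}, substitute $L\le1+\ell+KH\log A$. \qed

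\subsection{Proof of Theorem~\ref{thm:lower}}

The constructions adapt the rare-state instances of \citet{rajaraman2020,rajaraman2021}. Let $\gA=\{0,1\}$ and $k=\lfloor(K-1)/4\rfloor\ge K/8$. There is a waiting state, and there are absorbing sinks $y_{j,a}$ for $j\le k$ and $a\in\gA$.

A \emph{decision point} is a state--step pair that is visited with probability $1/m$ under every policy. The decision points are divided into groups $\Gamma_j$. Action $a$ at a point of $\Gamma_j$ leads to $y_{j,a}$. The expert plays a bit $z_i$ at point $i$ and plays $0$ elsewhere. We draw the bits independently and uniformly. The kernel does not depend on them.

Each point is missing from the demonstrations with probability $(1-1/m)^m\ge1/4$. Given the learner's data and output, the missing bits remain independent and uniform. Let $U_j$ be the number of missing points in $\Gamma_j$. After the last decision point, the expert's mass on $y_{j,1}$ is $\frac1m\sum_{i\in\Gamma_j}z_i$. By symmetry and Khintchine's inequality, the learner's mass differs from it by at least $\sqrt{U_j/8}/m$ in conditional expectation. Also,
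\[
\E\sqrt{U_j}\ge\E U_j/\sqrt{|\Gamma_j|}\ge\sqrt{|\Gamma_j|}/4 .
\]
Thus, at every step $h$ after the last decision point,
\begin{equation}\label{eq:sinks}
\E\|d_h^{\piE}-d_h^{\bar\pi}\|_1\gtrsim\frac1m\sum_j\sqrt{|\Gamma_j|}.
\end{equation}

\textbf{Part (i).} Use $N$ decision states at step $1$, and put the remaining initial mass on an absorbing waiting state. Divide the decision states evenly into $\min\{k,N\}$ groups. The abstraction indexed by $z$ maps state $i\in\Gamma_j$ to $(j,z_i)$ and keeps all other states separate. It is a block abstraction with at most $4k+1\le K$ values, and the expert is a function of it. At each missing point the learner errs with probability $1/2$, so step $1$ contributes at least $N/(8m)$. By \eqref{eq:sinks}, each of the other $H-1$ steps contributes $\gtrsim\sqrt{N\min\{K,N\}}/m$.

\textbf{Part (ii).} Use $k$ decision states and the identity abstraction. Choose the initial distribution and the transitions from the waiting state so that each decision state has probability $1/m$ at each step $t\le\lfloor H/2\rfloor$, and zero afterwards. This is possible because $m\ge KH$. There are $k$ groups of $\lfloor H/2\rfloor$ points, one for each decision state. Summing \eqref{eq:sinks} over the last $\lceil H/2\rceil$ steps gives the claim.

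\textbf{Part (iii).} Use $N$ initial states of probability $1/(m+n)$ each, and an absorbing waiting state. At state $i$, action $z_i$ leads to a sink with reward $1$, and the other action leads to a sink with reward $0$. The expert plays $z_i$. Mapping state $i$ to $z_i$ gives a block abstraction with five values. With probability at least $1/4$, state $i$ occurs in none of the $m+n$ episodes, and then the learner has no information about $z_i$. The expected gap is at least $(H-1)N/(8(m+n))$. \qed

\subsection{Proof of Theorem~\ref{thm:bisim}}

\textbf{The dynamics.} Let $k=K-5$ and $R=\lceil\log_2(n+1)\rceil+1$, so that $H\ge2R$. Divide the beginning of the episode into $\lfloor H/(2R)\rfloor$ consecutive blocks of $R$ steps. A \emph{lock} is a pair consisting of a lane $j\le k$ and a block. Each lock has a secret code in $\{0,1\}^R$. There are four types of states:
\begin{itemize}
\item one waiting state;
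\item lane states $(j,x)$, where $x\in\{0,1\}^R$ is a register;
\item test states $(y_1,y_2)\in\{0,1\}^2$;
\item absorbing sinks $(o_1,o_2)\in\{0,1\}^2$.
\end{itemize}
Choose the initial distribution and the transitions from the waiting state so that each lock is entered with probability $1/m$, at the start of its block and with a zero register. This is possible because $m\ge KH$.

The $i$th action inside a lock is written into position $i$ of the register. After $R$ actions, the process moves to a test state with $y_1$ uniform. If the register equals the code, then $y_2=y_1$. Otherwise $y_2=1-y_1$. Action $a$ at a test state leads to the sink $(\I\{a=y_1\},\I\{a=y_2\})$. After the last block, the waiting state and the unreachable lane states are absorbing.

\textbf{The abstractions.} For $c\in\{1,2\}$, let $\phi^c$ retain the type of a state, the lane of a lane state, and the $c$th coordinate of a test state or sink. It has $k+5=K$ values. An instance consists of the codes and an index $c$. Its reward is $o_c$ at the sinks and $0$ elsewhere. Its expert enters the code of the current lock, plays $y_c$ at test states, and plays $0$ elsewhere. This expert is optimal. The reward and the expert depend only on $\phi^c$ and the step. The law of the next abstract state also depends on the state only through $\phi^c$, because $y_c$ is uniform whether or not the code was entered. So $\phi^c$ is an expert-consistent bisimulation.

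\textbf{The bound.} Draw the codes and $c$ independently and uniformly. The kernel does not depend on $c$, and the expert only meets tests with $y_1=y_2$. Hence $c$ is independent of the codes and the learner's output taken together. A trajectory that enters a wrong code reaches a sink with $o_1+o_2=1$ and stays there for at least $H/2-1\ge H/4$ steps. Averaged over $c$, it loses at least $H/8$. No trajectory through a lock earns more than the expert's trajectory through that lock.

Fix a lock. With probability at least $1/4$ it is missing from the demonstrations, and its code is then uniform given the demonstrations and the other codes. Consider the $n$ interaction episodes, followed by one run of $\bar\pi$ conditioned on entering this lock. Couple this experiment with one in which the lock rejects every code. The two agree until the code is first guessed. In the second experiment there are at most $n+1$ guesses, and they are independent of the code. So the probability of a correct guess is at most $(n+1)2^{-R}\le1/2$.

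Summing over the locks, the expected loss is at least
\[
k\Big\lfloor\frac H{2R}\Big\rfloor\cdot\frac1m\cdot\frac14\cdot\frac12\cdot\frac H8\gtrsim\frac{KH^2}{m\log(n+1)} .
\]
Some instance attains at least this average. \qed

\end{document}
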